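\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corol}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\etal{{\em et al.}}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\cS{\mathcal S}
\def\reff{\rho_{\mathrm{eff}}}
\def\rrsr{\rho_{\mathrm{rsr}}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title[Perturbation Analysis of a Bandwidth-Sharing Network]{Perturbation Analysis of a Bandwidth-Sharing Network:\\ Stability under Small Markovian Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Elastic flows share the capacity that unresponsive traffic leaves on the links of a network. We study their stability for Poisson arrivals, exponential flow sizes and weighted $\alpha$-fair sharing, $0<\alpha<\infty$, when a finite Markov environment changes the capacities by a relative amount at most $\eps$. For a fixed network in which every route carries at least a fixed share of the load, we obtain the exact stability condition for all $\eps$ below a threshold which does not depend on the environment. The condition is a linear program. For a given traffic mix and small $\eps$, it agrees with the Reduced Service Rate (RSR) approximation in every environment if and only if the bottleneck rows of the routing matrix are linearly independent. The threshold cannot be made independent of the network. For every $\eps>0$ we construct one proportionally fair network, an $\eps$-perturbation of independent $M/M/1$ queues, in which stability and transience alternate infinitely often as the common arrival rate varies. No algorithm decides for which rational arrival rates this network is stable.
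\end{abstract}
\maketitle

\bigskip
\hrule
\tableofcontents
\hrule
\bigskip

\section{Introduction}
This paper deals with a bandwidth-sharing network whose link capacities are driven by a random environment $(X(t))$. The model comes from the following engineering situation. Elastic flows follow fixed routes and adapt their rates to congestion. Each link also carries some unresponsive traffic, which removes a small and fluctuating part of its capacity. One would like to know how much elastic traffic the network can still carry.

The rates reached by elastic flows are commonly represented by the $\alpha$-fair allocations of Mo and Walrand~\cite{MW}. With constant capacities, Poisson arrivals and exponential flow sizes, the number of flows is stable exactly when the load of each link is less than its capacity; see de Veciana \etal~\cite{dV} and Bonald and Massouli\'e~\cite{BM}. With variable capacities, the simplest rule is to apply this condition to the mean capacities. This is the reduced service rate (RSR) approximation.

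Antunes, Fricker, Guillemin and Robert~\cite{AFGR} examined this approximation for a single link, modeled as an $M/M/1$ queue with service rate $\mu+\eps p(X(t))$. They showed that it gives the mean busy period at the first order in $\eps$, and that the correlations of the environment appear at the second order. For one link, the finiteness of the mean busy period is an easy preliminary. For a network it is the main difficulty, because a flow needs several links at the same instant and a fair allocation does not wait for the most favorable state of the environment.

Networks with time-varying rate regions were studied by Liu \etal~\cite{Liu1,Liu2}, who found that the stability region depends in general on $\alpha$. They also state a precise description of this region. As we recall it (we have not been able to check its exact hypotheses), it consists of the loads dominated by some mean allocation vector. We shall see that this set can be strictly larger than the stability region.

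Irregular stability regions are known for other models. Dumas~\cite{Dumas} found a multiclass network with a non-monotone stability condition. Gamarnik~\cite{Gam} and Gamarnik and Katz~\cite{GK} proved that stability is undecidable for constrained random walks and for deterministic priority networks, and Baeumer and Kresin~\cite{BK} have a recent result of this kind for Hawkes processes. In the model considered here, stability is given by linear inequalities when $\eps=0$, so any irregularity is caused by the perturbation.

We assume Poisson arrivals, exponential sizes and a finite Markov environment, and prove two main results. The first one (Theorem~\ref{small}) concerns a fixed network under weighted $\alpha$-fair sharing, $0<\alpha<\infty$, in which each route carries at least a fixed share of the load. If $\eps$ is below a positive threshold, the network is stable if and only if its load is interior to the average of the instantaneous capacity regions. Neither the threshold nor the condition depends on the correlations of the environment. Along a ray of positive loads, the expansion of the critical load in $\eps$ therefore stops at the first order. For small $\eps$, the RSR approximation is exact in every environment if and only if the bottleneck rows of the routing matrix are linearly independent (Corollary~\ref{rsr}). The threshold is obtained by compactness and is not explicit.

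The second result concerns proportional fairness and a fixed $\eps>0$, however small. A large enough network can reproduce exactly any differential equation from a wide class (Theorem~\ref{real}). This is analogous to the theorems of Debreu~\cite{Debreu} and Mantel~\cite{Mantel} on aggregate demand: each allocation solves a concave program, but averaging destroys this structure. We deduce that, in one fixed network, the set of stable arrival rates has infinitely many components and is undecidable (Theorem~\ref{undec}). Hence the threshold of the first result must depend on the network, and no computable correction of the RSR condition is exact for all networks. These networks are very large. With $\eps=1/3$, however, four routes are enough for an increase of one arrival rate to turn a transient network into a stable one.

Section~\ref{model} sets up the model. Small perturbations of a fixed network are treated in Section~\ref{fixed}, and large networks in Section~\ref{large}. Section~\ref{appl} contains the consequences for the RSR approximation, the example with four routes and the undecidability theorem. Two standard fluid criteria are proved in the Appendix.

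\section{Model}\label{model}
\subsection{Notation and Assumptions}
For a vector $u$, we write $|u|=\sum_r|u_r|$, and $\|u\|$ is the Euclidean norm. Inequalities between vectors are coordinatewise. The point of $[a,b]$ closest to a real number $u$ is denoted by $[u]_a^b$.

There are $R$ routes and finitely many links. The routing matrix $A$ has $A_{lr}=1$ if route $r$ uses link $l$, and $A_{lr}=0$ otherwise. Each route uses at least one link. Flows arrive on route $r$ as a Poisson process with rate $\lambda_r>0$ and have independent exponential sizes with mean $1/\mu_r$. The load vector $\rho$ is given by $\rho_r=\lambda_r/\mu_r$.

\medskip
\paragraph{\bf The environment}
The process $(X(t))$ is an irreducible Markov process on a finite set $\cS$, independent of arrivals and sizes, with generator $Q$ and invariant distribution $\nu$. For a function $u$ on $\cS$ we write $\E_\nu u=\sum_x\nu(x)u(x)$. The Poisson equation $Q\chi=u-\E_\nu u$ has a solution $\chi$ depending linearly on $u$. In state $x$, link $l$ has capacity
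\[
c_l(x)=c_l\,(1+\eps p_l(x)),\qquad\text{where } c_l>0,\quad |p_l(x)|\le1,\quad 0\le\eps<1,
\]
and the capacity region is $\cC_x=\{z\in\R_+^R: Az\le c(x)\}$.

\medskip
\paragraph{\bf The allocation}
Fix $0<\alpha<\infty$ and weights $\omega_r>0$. For $n\in\R_+^R$, let $\phi^x(n)$ be the unique point of $\cC_x$ which vanishes on the routes with $n_r=0$ and maximizes
\[
\sum_{r:\,n_r>0}\omega_rn_r^\alpha\,\frac{z_r^{1-\alpha}}{1-\alpha},
\]
the fraction being replaced by $\log z_r$ if $\alpha=1$. The map $\phi^x$ is homogeneous of degree zero. One has $\phi^x_r(n)>0$ when $n_r>0$, and
\begin{equation}\label{opt}
\sum_{r:\,n_r>0}\omega_r\left(\frac{n_r}{\phi^x_r(n)}\right)^{\alpha}\bigl(\phi^x_r(n)-z_r\bigr)\ge0,\qquad z\in\cC_x.
\end{equation}
Let $N(t)$ be the vector of the numbers of flows. In state $(n,x)$, its coordinate $r$ increases by one at rate $\lambda_r$ and decreases by one at rate $\mu_r\phi_r^x(n)$. The Markov process $(N(t),X(t))$ is irreducible with bounded rates, and $\Omega$ denotes its generator. The network is \emph{stable} if this process is positive recurrent, that is, if its busy periods have finite means.

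\subsection{Two Notions of Load}
The average of the capacity regions is the polytope
\[
\cM=\{\E_\nu z:\ z(x)\in\cC_x\text{ for all }x\in\cS\}.
\]
It is \emph{decreasing}: $0\le z'\le z\in\cM$ implies $z'\in\cM$. Define
\[
\reff=\min\{t>0:\rho/t\in\cM\},\qquad \rrsr=\max_l\frac{(A\rho)_l}{\E_\nu c_l(\cdot)}.
\]
The number $1/\reff$ is the value of a linear program, and $\rrsr\le\reff$. The RSR approximation predicts stability when $\rrsr<1$. The following necessary condition is standard.

\begin{prop}\label{nec}
The network is not stable if $\reff\ge1$, and it is transient if $\reff>1$.
\end{prop}
\begin{proof}
Let $w\ne0$ be an outer normal of $\cM$ at $\rho/\reff$. Since $\cM$ is decreasing and all $\rho_r$ are positive, $w\ge0$. The function $u(x)=\max_{z\in\cC_x}\ip wz$ has mean $\ip w\rho/\reff$. Take $\chi$ with $Q\chi=u-\E_\nu u$ and put $Y(n,x)=\sum_rw_rn_r/\mu_r+\chi(x)$. Then
\[
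\Omega Y\ge(1-1/\reff)\ip w\rho .
\]
The jumps of $Y$ and their rates are bounded. If $\reff>1$, the law of large numbers for martingales gives $Y\to\infty$. If $\reff=1$, then $Y$ is a submartingale. Stability would make the hitting time of $\{0\}\times\cS$ integrable, and optional stopping would give $Y(n,x)\le\max\chi$ for all $n$, which is false.
\end{proof}

\subsection{Fluid Paths}\label{fluidsec}
In this subsection $\alpha=1$ and $\omega_r=\mu_r=1$ for all $r$; we then speak of a \emph{proportionally fair network}. Put
\[
b(n)=\lambda-\sum_x\nu(x)\phi^x(n),\qquad H(n)=\sum_rb_r(n).
\]
A \emph{fluid path} is a Lipschitz function $n:\R_+\to\R_+^R$ such that, for almost every $t$,
\[
\dot n(t)=\lambda-\sum_x\nu(x)z^x
\]
for some $z^x\in\cC_x$ satisfying $z^x_r=\phi_r^x(n(t))$ whenever $n_r(t)>0$.

In the open orthant this is the equation $\dot n=b(n)$, and $b$ is locally Lipschitz there (see the Appendix). In terms of $y=n/|n|$ and of the time $\tau$ given by $d\tau=dt/|n|$, it becomes
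\begin{equation}\label{proj}
y'=b(y)-H(y)y,\qquad (\log|n|)'=H(y).
\end{equation}
We denote by $\Phi_\tau$ the local flow of the first equation on the open simplex.

\section{Stability analysis: Small perturbations of a fixed network}\label{fixed}
Suppose that $\reff<1$. There are then target rates $z(x)\in\cC_x$ whose mean exceeds the load. The Lyapunov function of~\cite{BM} compares the allocation with one target, and it depends on that target. Using it for a nearby target produces an error which dominates the drift when $\reff$ is close to $1$. We show that the targets can be chosen close to each other, and we build one Lyapunov function which handles all nearby targets without any error.

\subsubsection*{Choice of the targets}
Say that $g$ \emph{conforms} to $u$ if $g_r$ lies between $0$ and $u_r$ for each route, and $(Ag)_l$ lies between $0$ and $(Au)_l$ for each link. The first lemma is a form of the conformal decomposition of Rockafellar~\cite{Rock}.

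\begin{lem}\label{conf}
There is a finite set $\cG$ of non-zero integer vectors, depending only on $A$ and containing the unit vectors, with the following property. Every $u\in\R^R$ can be written $u=\sum_{g\in\cG}t_gg$, where $t_g\ge0$ and each $t_gg$ conforms to $u$.
\end{lem}
\begin{proof}
Prescribing a weak sign for each $u_r$ and each $(Au)_l$ defines a rational polyhedral cone. These finitely many cones cover $\R^R$. Include in $\cG$ a finite set of integer generators of each of them, and decompose $u$ in a cone which contains it.
\end{proof}

Put $c^*=\max_lc_l$, $c_*=\min_lc_l$ and $C_0=2c^*\sum_{g\in\cG}|g|$.

\begin{lem}\label{targets}
Every $\rho^*\in\cM$ can be written $\rho^*=\E_\nu z$, with $z(x)\in\cC_x$ and $|z(x)-\rho^*|\le C_0\eps$ for all $x$.
\end{lem}
\begin{proof}
Among the representations of $\rho^*$, take one which minimizes $\E_\nu\|z\|^2$. For two states $x\ne x'$, decompose $u=z(x)-z(x')$ as in Lemma~\ref{conf}, and suppose that $t_g>2c^*\eps$ for some $g$. If $(Ag)_l<0$, then $(Au)_l\le-t_g$, so that
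\[
(Az(x))_l\le c_l(x')-t_g<c_l(x).
\]
If $g_r>0$, then $z_r(x)\ge u_r>0$. Hence $z(x)-tg/\nu(x)\in\cC_x$ for small $t>0$. In the same way $z(x')+tg/\nu(x')\in\cC_{x'}$. These two changes preserve $\E_\nu z$, and the derivative of $\E_\nu\|z\|^2$ at $t=0$ is $-2\ip gu<0$. This contradicts minimality. Thus $|z(x)-z(x')|\le C_0\eps$, and it remains to average over $x'$.
\end{proof}

\subsubsection*{A common Lyapunov function}
We now flatten the level sets of the function of~\cite{BM} in the directions of $\cG$. The result is related to the convex set used by Dupuis and Ishii~\cite{DI} for the Skorokhod problem. The smoothing at the end of the proof follows an idea of Dupuis and Williams~\cite{DW}.

\begin{lem}\label{norm}
Let $\rho^0\in(0,\infty)^R$. There are an open neighborhood $O\subset(0,\infty)^R$ of $\rho^0$ and a norm $U$ on $\R^R$, smooth outside the origin, such that for all $y\in\R_+^R\setminus\{0\}$, $z\in O$ and $g\in\cG$,
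\begin{equation}\label{sign}
\sum_rg_r\,\omega_r(\mu_ry_r/z_r)^\alpha\ge0\quad\Longrightarrow\quad\ip g{\nabla U(y)}\ge0 .
\end{equation}
\end{lem}
\begin{proof}
Put $a_r=\omega_r(\mu_r/\rho^0_r)^\alpha$ and, for $y\in\R^R$,
\[
\|y\|_a=\Bigl(\sum_ra_r|y_r|^{1+\alpha}\Bigr)^{1/(1+\alpha)},\qquad J_r(y)=a_r|y_r|^\alpha\operatorname{sgn}(y_r).
\]
Let $\|\cdot\|_*$ be the dual norm. If $\|y\|_a=1$, the equality case of H\"older's inequality shows that $J(y)$ is the only $w$ with $\|w\|_*=\ip wy=1$.

For $w\ne0$, let $F(w)$ be the intersection of the hyperplanes $g^\perp$, $g\in\cG$, which contain $w$; it is $\R^R$ if there is none. The function $k(w)=\dim F(w)\in\{1,\dots,R\}$ is lower semicontinuous. We choose successively $1=\theta_0>\theta_1>\dots>\theta_R>0$ so that, for each $k\geq1$:
\begin{itemize}
\item[$(*)$] If $\|y\|_a=\|w\|_*=1$, $k(w)=k$, $(1+\theta_k)\ip wy\ge1$, and if some $g\in\cG$ satisfies $\ip gw<0$ and $\ip g{J(y)}\ge-\theta_k$, then there is $w'$ with $\|w'\|_*=1$, $k(w')<k$ and $(1+\theta_{k-1})\ip{w'}y>1+\theta_k$.
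\end{itemize}
Suppose that this is impossible at step $k$. There is then a sequence of counterexamples $(y,w,g)$ along which $\theta_k\to0$. We may assume that $g$ and $F=F(w)$ are constant, that $y\to y'$ and that $w\to w'$. Then $\ip{w'}{y'}=1$, so $w'=J(y')$. The two conditions on $g$ give $\ip g{w'}=0$. Hence $F(w')\subset F\cap g^\perp$, which is a proper subspace of $F$, and $k(w')<k$. As $\ip{w'}y\to1$, the vector $w'$ satisfies the conclusion of $(*)$ far enough in the sequence. This is a contradiction.

Define the norm
\[
V(y)=\max_{\|w\|_*=1}\,(1+\theta_{k(w)})\ip wy ;
\]
the maximum is attained because $\theta_{k(w)}$ is upper semicontinuous. Let $\|y\|_a=1$, let $w$ be a maximizer and $k=k(w)$. Then $1\le V(y)\le1+\theta_k$, whereas the conclusion of $(*)$ would give $V(y)>1+\theta_k$. So $\ip g{J(y)}\ge-\theta_R$ implies $\ip gw\ge0$. Where $V$ is differentiable, its gradient is $(1+\theta_k)w$. By homogeneity, for almost every $y$,
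\begin{equation}\label{signV}
\ip g{J(y)}\ge-\theta_R\|y\|_a^\alpha\quad\Longrightarrow\quad\ip g{\nabla V(y)}\ge0 .
\end{equation}

Let $\psi$ be a smooth even probability density supported in a small ball around $0$. The function $V*\psi$ is smooth, even and convex, and $|V*\psi-V|<1/2$. The gauge $U$ of $\{V*\psi\le1\}$ is therefore a norm, smooth outside the origin. On $\{U=1\}$, its gradient is a positive multiple of $(\nabla V)*\psi$. The map $J(y)/\|y\|_a^\alpha$ is uniformly continuous on $\{1/4\le V\le2\}$. So if the ball is small enough, \eqref{signV} holds for $U$ at every $y\ne0$, with $\theta_R/2$ in place of $\theta_R$.

Finally, the sum in~\eqref{sign} equals $\sum_rg_rJ_r(y)(\rho_r^0/z_r)^\alpha$. When $z$ is close to $\rho^0$, it differs from $\ip g{J(y)}$ by at most $\theta_R\|y\|_a^\alpha/2$.
\end{proof}

\begin{prop}\label{drift}
Let $O$ and $U$ be as in Lemma~\ref{norm}, let $n\in\R_+^R\setminus\{0\}$ and $y=(n_r/\mu_r)_r$. Then $\nabla U(y)\ge0$, and
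\[
\ip{\nabla U(y)}{\phi^x(n)-z}\ge0\qquad\text{for all }x\in\cS,\ z\in O\cap\cC_x .
\]
\end{prop}
\begin{proof}
The first assertion is~\eqref{sign} for the unit vectors. Write $\phi=\phi^x(n)$ and decompose $\phi-z=\sum t_gg$ as in Lemma~\ref{conf}. Fix $g$ with $t_g>0$. Each coordinate and each link load of $\phi-t_gg$ lies between those of $z$ and $\phi$, so $\phi-t_gg\in\cC_x$. By~\eqref{opt},
\[
\sum_{r:\,n_r>0}g_r\,\omega_r(n_r/\phi_r)^\alpha\ge0 .
\]
We have $z_r<\phi_r$ when $g_r>0$, and $z_r>\phi_r$ when $g_r<0$. Replacing $\phi_r$ by $z_r$ can thus only increase the sum. Relation~\eqref{sign} gives $\ip g{\nabla U(y)}\ge0$, and we sum over $g$.
\end{proof}

These results give the stability condition.

\begin{theo}[Exact stability condition]\label{small}
Fix $A$, $(c_l)$, $(\mu_r)$, $(\omega_r)$, $0<\alpha<\infty$ and $\gamma>0$. There is $\eps_0>0$, depending only on these data, with the following property. For every $\eps\le\eps_0$, every finite environment $(\cS,Q,p)$ and every load such that $\min_r\rho_r\ge\gamma|\rho|$,
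\[
\text{the network is stable}\quad\Longleftrightarrow\quad\reff<1 .
\]
In this case the stationary number of flows satisfies $\E|N|\le C/(1-\reff)$, where $C$ does not depend on $\rho$.
\end{theo}
\begin{proof}
Necessity is Proposition~\ref{nec}. Cover the cube $[\gamma c_*/2,2c^*]^R$ by finitely many neighborhoods $O$ from Lemma~\ref{norm}. Choose $\eps_0\le1/2$ so that every closed $|\cdot|$-ball of radius $C_0\eps_0$ centered in the cube lies in one of them.

Let $\reff<1$ and $\rho^*=\rho/\reff\in\cM$. Every $z\ge0$ with $|z|\le c_*/2$ belongs to $\cM$, so $|\rho^*|\ge c_*/2$, and $\rho^*$ is in the cube. The targets $z(x)$ of Lemma~\ref{targets} therefore all lie in one set $O$. Let $U$ be the corresponding norm. The function $\Psi=U^2/2$ is homogeneous of degree two and smooth outside the origin, so its gradient is Lipschitz.

Take $\chi:\cS\to\R^R$ with $Q\chi=z-\rho^*$, and put $L(n,x)=\Psi(y+\chi(x))$, where $y=(n_r/\mu_r)_r$. By Taylor's formula and Proposition~\ref{drift},
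\begin{align*}
\Omega L(n,x)&\le\ip{\nabla\Psi(y)}{\rho-\phi^x(n)+z(x)-\rho^*}+C_1\\
&\le-(1-\reff)\ip{\nabla\Psi(y)}{\rho^*}+C_1 .
\end{align*}
Since $\nabla\Psi(y)\ge0$ and $\ip{\nabla\Psi(y)}y=U(y)^2$, we have $\ip{\nabla\Psi(y)}{\rho^*}\ge C_2|n|$ with $C_2>0$. The constants do not depend on $\rho$, because $\rho$ and $z$ are bounded and finitely many norms are used. Foster's criterion gives stability. Dynkin's formula and $L\ge0$ then give $\E|N|\le C_1/(C_2(1-\reff))$.
\end{proof}

\section{Stability: Small perturbations of a large network}\label{large}
We now fix $0<\eps<1$ and let the network vary. All the networks of this section are proportionally fair.

Let $\cA_d$ be the $\Q$-algebra of functions on $\R^d$ generated by the functions $[\ell(\xi)]_{-1}^1$, with $\ell$ affine with rational coefficients. Its elements are bounded and Lipschitz, and it contains $[\ell(\xi)]_a^b$ for all rational $a<b$. Fix $f\in(\cA_d)^d$ and $h\in\cA_d$. We construct a network whose stability is governed by the equations
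\begin{equation}\label{ode}
\dot\xi=-(1+s)\xi+f(\xi),\qquad 0\le s\le1 .
\end{equation}
The variable $\xi$ will describe the proportions of flows, $h(\xi)+s$ their growth rate, and $s$ the arrival rate.

There are $D=d+1$ \emph{types} and $m$ routes of each type, so $R=Dm$. There is one link for each non-empty set $l$ of routes, used by exactly these routes; $|l|$ is their number. Fix a positive rational $\eps'\le\min(\eps/2,1/4)$. A vector of capacities is \emph{admissible} if it is rational and gives each link $l$ a capacity between $(1-\eps')|l|$ and $(1+\eps')|l|$. It is then of the form $c_l(1+\eps p_l)$, with
\begin{equation}\label{base}
c_l=(1+\eps')|l|,\qquad -1\le p_l\le0 .
\end{equation}
With the capacities $(c_l)$, the routes are independent $M/M/1$ queues with service rate $1+\eps'$.

A positive vector $n$ is \emph{balanced} if it is constant on each type. We then write $v_a$ for the fraction of $|n|$ belonging to type $a$.

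\subsubsection*{A single product}
\begin{lem}\label{product}
Let $\ell_j(v)=\sum_a\ell_{j,a}v_a$, $1\le j\le k$, be rational linear forms. There is $\delta_0>0$ such that the following holds for all rational $0<\delta\le\delta_0$ and all $g\in\Q^D$ with $|g|\le\delta_0$. Whenever $m$ is a multiple of a suitable integer $m_0$, there is an admissible capacity vector under which, at every balanced $n$, the total rate of type $a$ is
\[
m\Bigl(1+g_a\prod_{j=1}^k\bigl(1+\delta[\ell_j(v)]_{-1}^1\bigr)\Bigr).
\]
\end{lem}
\begin{proof}
Let $w_j=4^{1-j}$ for $j\le k$, and $w_{k+1}=0$. Put
\[
\pi_{j,+}=\frac{w_j}2-w_{j+1},\qquad\pi_{j,-}=\frac{w_j}2,\qquad\pi_{a,j,\pm}=\pi_{j,\pm}\pm\frac{\delta w_j\ell_{j,a}}2 .
\]
For small $\delta$ and each $a$, the numbers $\pi_{a,j,\pm}$ are positive with sum $1$. The routes of type $a$ will be divided into \emph{groups} $(a,j,\pm)$ of sizes $m\pi_{a,j,\pm}$. Define $\varsigma_{a,j,\pm}=\pi_{j,\pm}/\pi_{a,j,\pm}$, except that $\varsigma_{a,k,+}=(\pi_{k,+}+g_a)/\pi_{a,k,+}$.

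Let $P$ be the set of non-negative vectors $z$, indexed by the groups, for which there exist numbers $t_{j,\pm}$ with $t_{0,+}=1$ and
\[
z_{a,j,\pm}\le\varsigma_{a,j,\pm}\,t_{j,\pm},\qquad t_{j,+}+t_{j,-}=2t_{j-1,+},\qquad|t_{j,+}-t_{j-1,+}|\le\delta t_{j-1,+}.
\]
The last two conditions say that $t_{j,\pm}=t_{j-1,+}(1\pm u_j)$ with $|u_j|\le\delta$. The set $P$ is a decreasing rational polytope. If $\delta$ and $g$ are small, it contains the cube of side $1-\eps'$ at the origin and is contained in the cube of side $1+\eps'$.

Being decreasing, $P$ is cut out of the orthant by finitely many inequalities with non-negative integer coefficients. Choose $m_0$ so that the numbers $m_0\pi_{a,j,\pm}$ are integers larger than all these coefficients. If link $l$ is used by $l_{a,j,\pm}$ routes of the group $(a,j,\pm)$, give it the capacity
\[
\max_{z\in P}\ \sum l_{a,j,\pm}\,z_{a,j,\pm}.
\]
This capacity vector is admissible. A rate vector which is constant on groups is feasible if and only if its values form a point of $P$, since every defining inequality of $P$ corresponds to a link.

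Let $n$ be balanced. By uniqueness and symmetry, the allocation is constant on groups, so it maximizes $\sum v_a\pi_{a,j,\pm}\log z_{a,j,\pm}$ over $P$. At the optimum $z_{a,j,\pm}=\varsigma_{a,j,\pm}t_{j,\pm}$. The groups with index larger than $j$ have total weight $w_{j+1}$ in this sum. Up to a constant, the objective is therefore
\[
\sum_{j=1}^k\frac{w_j}2\Bigl((1+\delta\ell_j(v))\log(1+u_j)+(1-\delta\ell_j(v))\log(1-u_j)\Bigr),
\]
and its maximum is at $u_j=\delta[\ell_j(v)]_{-1}^1$. The total rate of type $a$, divided by $m$, is
\[
\sum_{j,\pm}\pi_{j,\pm}t_{j,\pm}+g_at_{k,+}=\sum_{j=1}^k(w_jt_{j-1,+}-w_{j+1}t_{j,+})+g_at_{k,+}=1+g_a\prod_{j=1}^k(1+u_j).\qedhere
\]
\end{proof}

\subsubsection*{Construction of the environment}
Let $v^0=(1/D,\dots,1/D)$ and $E\xi=(\xi_1,\dots,\xi_d,-\sum_j\xi_j)$. Fix $r_0>\sup\|Ef\|$. We parametrize the hyperplane $\{\sum v_a=1\}$ by $v=v^0+\gamma_0E\xi$. The rational $\gamma_0>0$ is chosen so small that, on the ball $\cB=\{\|v-v^0\|\le\gamma_0r_0\}$ of this hyperplane, $v$ is positive and
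\begin{equation}\label{dead}
|v_a-v_{a'}|\le\frac{\eps'}2(v_a+v_{a'})\qquad\text{for all }a,a'.
\end{equation}
On the simplex of type proportions, define
\[
G(v)=\gamma_0E(f(\xi)-\xi)+h(\xi)v .
\]
On this simplex, a rational affine function is a linear form, and it is a rational multiple of some $[\ell(v)]_{-1}^1$. The coordinates of $G$ are thus rational polynomials in finitely many functions $[\ell(v)]_{-1}^1$. Substitute $u=((1+\delta u)-1)/\delta$ for each of these functions and expand. This writes $G$ as the arithmetic mean of finitely many terms
\[
g\prod_{j=1}^k\bigl(1+\delta[\ell_j(v)]_{-1}^1\bigr),\qquad g\in\Q^D,
\]
where the forms $\ell_j$, possibly zero, do not depend on $\delta$. Fix a small rational $\delta$, then a small rational $0<\eta\le1$, then $m$, so that Lemma~\ref{product} applies to every term with $-\eta g$ in place of $g$.

\medskip
\paragraph{\bf Product states}
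For each term, take the capacity vector of Lemma~\ref{product} and its images under the $m$ simultaneous cyclic shifts of the routes within their types. These states are equally likely and have total probability $\kappa\le1/2$, a small rational number to be chosen last. Let $\psi(n)$ be the arithmetic mean of their allocations. For balanced $n$ and a route $i$ of type $a$,
\begin{equation}\label{psi}
\psi_i(n)=1-\eta G_a(v).
\end{equation}

\paragraph{\bf Pair states}
For routes $i\ne j$, let $\theta_{ij}=0$ if they have the same type and $\theta_{ij}=\eps'/2$ otherwise. The state $(i,j)$ has probability $q=(1-\kappa)/(R(R-1))$ and capacity region
\[
\{z\ge0:\ z_i\le1+\eps',\ z_j\le1-\theta_{ij},\ z_i+z_j\le2,\ z_r\le1\text{ for }r\ne i,j\}.
\]
The capacity of link $l$ is the maximum of $\sum_{r\in l}z_r$ over this region, which is admissible. In this state, routes $i$ and $j$ receive, when they are non-empty, the rates $1+u$ and $1-u$, where $u=[(n_i-n_j)/(n_i+n_j)]_{\theta_{ij}}^{\eps'}$. The other non-empty routes receive $1$.

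\medskip
This defines $\cS$ and $\nu$, and $Q$ is any irreducible generator with invariant distribution $\nu$. Put $\lambda_*=\kappa\eta/D$ and give every route the arrival rate $1+s\lambda_*$. For $n_i>0$ we obtain
\begin{equation}\label{bi}
b_i(n)=-q\sum_{j\ne i}\sigma_{ij}\Bigl(\frac{n_i-n_j}{n_i+n_j}\Bigr)+\kappa B_i(n),
\end{equation}
where $\sigma_{ij}(u)=[u]_{\theta_{ij}}^{\eps'}-[-u]_{\theta_{ij}}^{\eps'}$ and $B_i=1+s\eta/D-\psi_i$. The function $\sigma_{ij}=\sigma_{ji}$ is odd and non-decreasing, vanishes on $[0,\theta_{ij}]$, and is at least $\eps'/2$ on $[\eps',1]$. Moreover $|B_i|\le2$, so $|H|\le2\kappa R$ in the open orthant.

\subsubsection*{Behavior of the fluid paths}
Let $\cK$ be the set of points of the simplex whose coordinates are all at least $1/(2R)$.

\begin{lem}\label{confine}
If $\kappa$ is small enough, the following holds for all $s\in[0,1]$. The set $\cK$ is forward invariant under $\Phi$. A fluid path with $|n(0)|=1$ reaches $0$ or the cone over $\cK$ within a time bounded independently of the path, and stays in this cone until it reaches $0$.
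\end{lem}
\begin{proof}
Consider a time at which the fluid equation holds, $\min_in_i$ is differentiable, $n\ne0$ and $\min_in_i\le|n|/(2R)$. Let $I$ be the set of routes where the minimum is attained. All of them have the same derivative as the minimum.

The total rate is at most $R$ in a pair state and at most $2R$ in a product state, so $\sum_i\dot n_i\ge-\kappa R$. For $i\notin I$ we have $n_i>0$ and $\dot n_i=b_i(n)$. Sum~\eqref{bi} over these routes. The terms with $j\notin I$ cancel, and those with $j\in I$ are non-positive. If $n_i$ is maximal and $j\in I$, the argument of $\sigma_{ij}$ is at least $1/3$. Therefore, for small $\kappa$,
\[
\sum_{i\in I}\dot n_i\ge\frac{q\eps'}2-3\kappa R\ge\frac{\eps'}{8R^2},\qquad\text{hence}\qquad\frac d{dt}\min_in_i\ge\frac{\eps'}{8R^3}.
\]
The derivative of a non-negative function vanishes almost everywhere on its zero set. So all coordinates are positive at almost every time when $n\ne0$, and then $\sum_i\dot n_i=H\le2\kappa R$. It follows that $\min_in_i-|n|/(2R)$ increases at a rate at least $\eps'/(8R^3)-\kappa>0$ as long as it is non-positive and $n\ne0$. This proves all the assertions.
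\end{proof}

For $y\in\cK$, let $\bar y\in\cK$ be the balanced vector obtained by averaging over each type, and let $e=y-\bar y$.

\begin{lem}\label{balance}
If $\kappa$ is small enough, there is $\beta_0>0$ such that $\|e(\tau)\|\le\exp(-\beta_0\tau)\|e(0)\|$ along every orbit of $\Phi$ in $\cK$, for all $s\in[0,1]$.
\end{lem}
\begin{proof}
By~\eqref{proj}, $(\|e\|^2/2)'=\ip e{b(y)}-H\|e\|^2$. We split $\ip e{b(y)}$ according to~\eqref{bi}.

For routes of the same type, $y_i-y_j=e_i-e_j$, $y_i+y_j\le1$, and $|\sigma_{ij}(u)|\ge\eps'|u|$ on $[-1,1]$. These pairs contribute at most
\[
-q\eps'\sum_{\{i,j\}\text{ of the same type}}(e_i-e_j)^2=-q\eps'm\|e\|^2 .
\]
For a route $i$ of type $a$, the terms of $b_i$ coming from other types add up to $\varphi_a(y_i)$, where $\varphi_a$ is non-increasing and is the same for all routes of this type. They contribute $\sum_ie_i(\varphi_a(y_i)-\varphi_a(\bar y_i))\le0$.

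Finally, $B(\bar y)$ is constant on each type by~\eqref{psi}. Hence
\[
\ip e{B(y)}=\ip e{B(y)-B(\bar y)}\le C\|e\|^2,
\]
where $C$ is the Lipschitz constant of $\psi$ on $\cK$, which does not depend on $\kappa$ or $s$. It is enough to have $\kappa(C+2R)<q\eps'm$.
\end{proof}

We fix such a $\kappa$, and collect the outcome of the construction.

\begin{theo}[Realization of a differential equation]\label{real}
Let $0<\eps<1$, $f\in(\cA_d)^d$ and $h\in\cA_d$. There are a proportionally fair network in a finite environment, with rational $\nu$ and rational capacities of the form~\eqref{base}, and a rational $\lambda_*>0$, with the following properties. Let $s\in[0,1]$, and let every route have arrival rate $1+s\lambda_*$.
\begin{itemize}
\item[(i)] If $h+s$ has a negative integral under every invariant probability of~\eqref{ode}, the network is stable.
\item[(ii)] If~\eqref{ode} has a non-empty, compact, asymptotically stable invariant set on which $h+s>0$, the network is transient.
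\item[(iii)] If~\eqref{ode} has an equilibrium at which $h+s<0$, then each coordinate of the load is less than that of some mean allocation $\sum_x\nu(x)\phi^x(n)$. In particular $\reff<1$.
\end{itemize}
\end{theo}
\begin{proof}
The balanced vectors of $\cK$ form a forward invariant set. On this set, \eqref{psi} and~\eqref{bi} give $B_i=\eta(G_a(v)+sv_a^0)$ for $i$ of type $a$, and then
\begin{equation}\label{reduced}
H=\kappa\eta m\,(h(\xi)+s),\qquad v'=\kappa\eta m\,\gamma_0E\bigl(f(\xi)-(1+s)\xi\bigr)+\Xi(v).
\end{equation}
Here $\Xi$ comes from the pairs of routes of different types. It satisfies $\ip{v-v^0}{\Xi(v)}\le0$ because the $\sigma_{ij}$ are odd and non-decreasing, and it vanishes on $\cB$ by~\eqref{dead}.

By the choice of $r_0$, the distance $\|v-v^0\|$ has a negative derivative outside the interior of $\cB$. On $\cB$, the flow is that of~\eqref{ode}, up to a constant change of speed. Compact invariant sets of~\eqref{ode} lie in the interior of $\cB$, and by~\eqref{dead} the balanced vectors corresponding to $\cB$ lie in the interior of $\cK$.

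(i) By Lemma~\ref{balance} and the above, every invariant probability of $\Phi$ on $\cK$ is carried by balanced vectors with $v\in\cB$. It therefore gives $H$ a negative integral. Consequently there is $T$ such that
\[
\int_0^TH(\Phi_\tau y)\,d\tau\le-1\qquad\text{for all }y\in\cK ;
\]
otherwise a limit of occupation measures, with $T\to\infty$, would be an invariant probability under which $H$ has a non-negative integral. By~\eqref{proj}, a fluid path started in the cone over $\cK$ satisfies $|n|\le C|n(0)|\exp(-\tau/T)$. It reaches $0$ at time $\int_0^\infty|n|\,d\tau\le CT|n(0)|$. Lemma~\ref{confine} and Lemma~\ref{stab} of the Appendix give stability.

(ii) Let $\Gamma$ be the invariant set, viewed as a set of balanced vectors, and let
\[
W=\{y\in\cK:\ \operatorname{dist}(\bar y,\Gamma)\le a,\ \|e\|\le a'\}.
\]
By asymptotic stability we can choose $a>0$, and then $T$, so that the balanced points of $W$ stay in the interior of $\cK$, keep $H>0$, and are within $a/2$ of $\Gamma$ at time $T$. If $a'$ is small, continuity of the flow and Lemma~\ref{balance} show that $H>0$ on $\Phi_\tau(W)$ for $\tau\le T$, and that $\Phi_T(W)$ lies in the interior of $W$. Lemma~\ref{trans} of the Appendix gives transience.

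(iii) The equilibrium corresponds to a fixed point $y$ of $\Phi$ with $H(y)<0$. All the coordinates of $b(y)=H(y)y$ are then negative.
\end{proof}

\section{Applications}\label{appl}
\subsection{Validity of the RSR Approximation}
We return to weighted $\alpha$-fair sharing. Let $\rho^0\in(0,\infty)^R$ be a critical load of the unperturbed network: $A\rho^0\le c$, and the set $\mathcal L=\{l:(A\rho^0)_l=c_l\}$ of bottlenecks is not empty. Let $\theta$ be the largest number for which there is $u:\cS\to\R^R$ with
\begin{equation}\label{lp}
\E_\nu u=\theta\rho^0,\qquad (Au(x))_l\le c_lp_l(x)\quad\text{for }l\in\mathcal L,\ x\in\cS .
\end{equation}
This linear program is feasible (take $u=-\rho^0$). Averaging the constraints gives
\[
\theta\le\theta_{\mathrm{rsr}}=\min_{l\in\mathcal L}\E_\nu p_l .
\]

\begin{corol}[Comparison with the RSR condition]\label{rsr}
Fix a finite environment. For all sufficiently small $\eps>0$, the network with load $t\rho^0$, $t>0$, is stable if and only if $t<1+\eps\theta$, whereas the RSR condition is $t<1+\eps\theta_{\mathrm{rsr}}$. If the rows $(A_l)_{l\in\mathcal L}$ are linearly independent, then $\theta=\theta_{\mathrm{rsr}}$. Otherwise there is a two-state environment for which $\theta<\theta_{\mathrm{rsr}}=0$.
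\end{corol}
\begin{proof}
If $t\rho^0=\E_\nu z$ with $z(x)\in\cC_x$, then $u=(z-\rho^0)/\eps$ satisfies~\eqref{lp} with $(t-1)/\eps$ in place of $\theta$. Conversely, if $u$ is optimal, then $\rho^0+\eps u(x)\in\cC_x$ for small $\eps$. Hence $\reff=t/(1+\eps\theta)$, and Theorem~\ref{small} applies. For small $\eps$, only the links of $\mathcal L$ matter in the RSR condition.

If the rows are independent, there is $u^0$ with $\E_\nu u^0=0$ and $(Au^0(x))_l=c_l(p_l(x)-\E_\nu p_l)$ for $l\in\mathcal L$. The function $u^0+\theta_{\mathrm{rsr}}\rho^0$ is feasible, so $\theta=\theta_{\mathrm{rsr}}$.

Otherwise, let $\sum_{l\in\mathcal L}q_lA_l=0$ with $q\ne0$ and $|q_l|\le c_l$. Take two equally likely states $\pm$, with $c_lp_l(\pm)=\pm q_l$ on $\mathcal L$ and $p_l=0$ elsewhere. Then $\theta_{\mathrm{rsr}}=0$. If $\theta$ were zero, we would have $u(-)=-u(+)$, hence $(Au(+))_l=q_l$ on $\mathcal L$. This gives $\sum q_l^2=\sum q_l(Au(+))_l=0$, which is false.
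\end{proof}

\subsection{A Network with Four Routes}
Consider proportionally fair sharing among the routes $0,1,2,3$, with one link for each of the six pairs of routes. The environment has three equally likely states $1,2,3$. In state $x$, the links used by route $x$ have capacity $1$ and the others have capacity $2$. This corresponds to $c_l=3/2$ and $\eps=1/3$.

\begin{prop}[Stabilization by additional traffic]\label{four}
Let $\lambda_1=\lambda_2=\lambda_3=3/5$. The network is transient for $\lambda_0=3/4$ and stable for $\lambda_0=9/10$. Both loads are strictly dominated by a mean allocation vector.
\end{prop}
\begin{proof}
Let $y=n/|n|$ and $Y=y_1+y_2+y_3$. In state $x$, route $x$ receives $y_x$ and the other non-empty routes receive $1-y_x$. For non-empty routes, therefore,
\[
b_0=\lambda_0-1+\frac Y3,\qquad b_i=-\frac1{15}+\frac{Y-2y_i}3,\quad i=1,2,3 .
\]
At $y_1=y_2=y_3=1/20$ these numbers are negative for both loads, which proves the last assertion.

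Let $\lambda_0=3/4$. Then $H=2Y/3-9/20$, and~\eqref{proj} reads
\[
Y'=-\frac23\Bigl(Y-\frac38\Bigr)\Bigl(Y-\frac45\Bigr),\qquad(y_i-y_j)'=-\Bigl(\frac23+H\Bigr)(y_i-y_j)
\]
for $i,j\ge1$. At $Y=4/5$ we have $H=1/12$. Lemma~\ref{trans} applies to the set where $|Y-4/5|$ and all these $|y_i-y_j|$ are at most a small constant.

Let $\lambda_0=9/10$, and put $M=\max(n_1,n_2,n_3)$ along a fluid path. The constraint $z_0^x+z_x^x\le1$ gives $z_0^x\le1-y_x$, even if $n_0=0$. Almost everywhere on $\{M>0\}$ we thus have
\[
\dot M\le-\frac1{15}+\frac Y9,\qquad\dot n_0\ge-\frac1{10}+\frac Y3,\qquad3\dot M-\dot n_0\le-\frac1{10}.
\]
If $|n(0)|=1$, then $3M\le n_0$ from time $30$ on. From then on, $Y\le1/2$ and $\dot M\le-1/90$ as long as $M>0$. So $M$ vanishes after a bounded time, after which $n_0$ decreases at rate $1/10$. Lemma~\ref{stab} gives stability.
\end{proof}

\subsection{An Undecidable Stability Region}
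We apply Theorem~\ref{real} to an equation which runs a program with input $s$. Stacks are stored in real numbers, as in Siegelmann and Sontag~\cite{SS}, and the steps are timed by a two-phase clock, as in Branicky~\cite{Bra}. Condition (i) involves all initial states, including meaningless ones. They are handled by a recursion adapted from Hooper~\cite{Hooper} and Kari and Ollinger~\cite{KO}. Hooper's theorem was used for the stability of dynamical systems by Blondel \etal~\cite{BBKT}.

\medskip
\paragraph{\bf Machines}
A machine has finitely many real registers and a set of digits $\{0,\dots,M\}$, $M\ge1$. Given a base $\beta\ge20(M+2)$ and an input $s$, the \emph{operations} on a register are the identity, the maps $u\mapsto u\pm s$, and, for each digit $j$,
\[
\mathrm{push}_j(u)=j+(u-j)/\beta,\qquad\mathrm{pop}_j=\mathrm{push}_j^{-1}.
\]
A table declares each vector of digits to be \emph{halting}, or else assigns to it one operation for each register. A \emph{run} is a sequence of register vectors in which each term is within $1/3$, in the maximum norm, of a non-halting digit vector, and the next term is obtained by the assigned operations.

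The map $\mathrm{push}_j$ sends $[-1,M+1]$ to within $1/20$ of $j$. A real number $u$ defines an infinite word: the first letter, or \emph{top}, is the nearest digit $j$ (the smaller one in case of a tie), and the rest is the word of $\mathrm{pop}_j(u)$. Along a run, pushing a digit and popping the top act on these words as on ordinary stacks. Any program with finitely many states and stacks can thus be written as a table. Its state is the top of a \emph{control register}, on which the next state is pushed at every step. For $k\ge1$, put
\[
I_k=\{s:\ |\beta^ks-1|\le1/20\}\subset(0,1).
\]

\begin{lem}\label{machine}
Let $S_0$ and $S_1$ be disjoint recursively enumerable sets of positive integers. There is a machine with the following properties, for every $\beta\ge20(M+2)$, $k\ge1$ and $s\in I_k$.
\begin{itemize}
\item[(a)] If $k\in S_0$, there is no infinite run.
\item[(b)] If $k\in S_1$, there is a periodic run whose terms are within $1/10$ of digit vectors. On each register, the operations of one period compose to an affine map with slope in $(0,1)$.
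\end{itemize}
\end{lem}
\begin{proof}
We first describe a program $\mathsf P$. It acts on some \emph{work registers}, and is started just after a $0$ has been pushed on each of them. One of them, with content $|u|\le1/20$, serves to read the input. For $j=1,2,\dots$, the program applies to it $\mathrm{push}_0$ $j$ times, adds $s$, and applies $\mathrm{pop}_0$ $j$ times. It reads the top of the result $u+\beta^js$, and undoes these operations. The top is $0$ for $j<k$ and $1$ for $j=k$. Up to that point, all the values are within $1/10$ of a digit.

Having found $k$, the program enumerates $S_0$ and $S_1$, using the other work registers as stacks. It \emph{rejects} if it finds $k$ in $S_0$, and this halts the machine. It \emph{accepts} if it finds $k$ in $S_1$, and its later steps do nothing. It never pops the initial zeros, so its steps do not depend on the earlier contents of the registers.

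The machine also has a control register, a call stack, a log, and two stacks $Z_0$, $Z_1$. The \emph{height} of $Z_i$ is the number of leading $1$'s in its word, possibly infinite. There are two procedures.

\smallskip\noindent
\textsc{Sweep}$(i)$:
\begin{enumerate}
\item Push $0$ on $Z_{1-i}$ and on the work registers, and put $\mathsf P$ in its initial state.
\item While the top of $Z_i$ is $1$: call \textsc{Sweep}$(1-i)$; pop $Z_i$; run one step of $\mathsf P$ and push a record of its operations on the log; push $1$ on $Z_{1-i}$.
\item While the top of $Z_{1-i}$ is $1$: pop $Z_{1-i}$; pop the log and undo the recorded operations; call \textsc{Sweep}$(1-i)$; push $1$ on $Z_i$.
\item Pop $Z_{1-i}$ and the work registers, and return.
\end{enumerate}
\textsc{Main}$(i)$:
\begin{enumerate}
\item Push $0$ on every register except the control register, and put $\mathsf P$ in its initial state.
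\item While $\mathsf P$ has not accepted: call \textsc{Sweep}$(1-i)$; run one step of $\mathsf P$; push $1$ on $Z_{1-i}$. Then go back to (1).
\end{enumerate}
The index $i$ is part of the control state and is flipped at every call and every return. A call saves the calling place and the state of $\mathsf P$ on the call stack. The machine halts if it consults a digit which has no meaning as a state, a record or a saved call. None of this depends on $\beta$.

The height of a call to \textsc{Sweep}$(i)$ is the height of $Z_i$ when the call is made. A call of finite height $n$ makes calls of heights $0,\dots,n-1$ and then $n-1,\dots,0$. By induction, unless the run ends, it returns in finite time and restores exactly all the registers except the control register.

(a) Let $\mathsf P$ reject at its step $n_0$, and suppose that there is an infinite run. A call of height at least $n_0$ would carry out $n_0$ correct steps of $\mathsf P$ and halt. So all the calls made in the run have height less than $n_0$, and they all return.

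Say that an activation of a procedure is \emph{old} if it is in progress at the beginning of the run, or is resumed by the return of an old activation. In any activation, loop (2) raises the height of $Z_{1-i}$ by one between successive calls, so this loop ends. Loop (3) makes calls of finite and decreasing heights, so it ends too. An old activation of \textsc{Main} would therefore go back to (1), run $\mathsf P$ correctly, and halt. Hence there is an infinite sequence of old activations of \textsc{Sweep}, each returning to the next.

Let $m_j$ be the height of $Z_i$ when the $j$th of them, \textsc{Sweep}$(i)$, returns. The next one resumes just after a call in loop (2) or (3). It pushes at least one more $1$, and loop (3) transfers all the leading $1$'s of $Z_i$ to $Z_{1-i}$. Thus $m_{j+1}\ge m_j+1$. If $m_j\ge1$, this transfer includes a call of height $m_j-1$, so $m_j\le n_0$. These two bounds cannot hold for all $j$.

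(b) Start at step (1) of \textsc{Main} from a vector of digits. All calls have finite height and $\mathsf P$ accepts, so the machine performs infinitely many identical rounds of \textsc{Main}. Every new register value is the result of a push, a restored earlier value, or one of the values met in reading the input. All of them are within $1/10$ of a digit. The zeros pushed in step (1) are never popped, and the control register is only pushed. One round therefore acts on each register as an affine map whose slope is a positive power of $1/\beta$. The rounds converge to the required periodic run.
\end{proof}

\begin{lem}\label{flow}
For the machine of Lemma~\ref{machine}, there are an integer $K$, a dimension $d$, and $f\in(\cA_d)^d$, $h\in\cA_d$ such that the following holds with $\beta=\exp(2K)$. For $s\in I_k$, the hypothesis of Theorem~\ref{real}(iii) is satisfied. That of (i) is satisfied if $k\in S_0$, and that of (ii) if $k\in S_1$.
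\end{lem}
\begin{proof}
Choose $K$ with $\beta\ge20(M+2)$. The variable is $\xi=(\zeta,w,u,v,z)$. The real number $\zeta$ measures $s$, and $w\in\mathbb C=\R^2$ is the clock. The vector $u$ holds the registers, $v$ holds a copy of them, and the real number $z$ records failures. We use the following auxiliary functions.
\begin{itemize}
\item[---] $\hat\zeta=[\zeta]_1^2$, $\hat s=2-\hat\zeta$ and $g_\pm=[\pm\operatorname{Im}w]_0^1$.
\item[---] $\hat u$ and $\hat v$ are the projections of $u$ and $v$ on the \emph{box} where all coordinates are in $[-1,M+1]$.
\item[---] $\vartheta(w)\in[0,1]$ has compact support and equals $1$ on $[-2,2]^2$.
\item[---] For a non-halting digit vector $\mathbf j$, the function $a_{\mathbf j}(v)$ equals $1$ within $1/4$ of $\mathbf j$ and $0$ beyond $1/2$.
\item[---] $a_\dagger(v)\in[0,1]$ equals $0$ within $1/5$ of a non-halting digit vector, and $1$ at distance at least $1/4$ from all of them.
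\item[---] The coordinate $i$ of $o_{\mathbf j}$ is $0$, $\pm\hat s/2$, $K(j-\hat u_i)$ or $K(\hat u_i-j)$, according as $\mathbf j$ assigns to register $i$ the identity, $u\mapsto u\pm s$, $\mathrm{push}_j$ or $\mathrm{pop}_j$.
\end{itemize}
The cutoffs are taken to be linear combinations of products of trapezoidal functions of the coordinates. They belong to $\cA_d$, and so does the product of $\vartheta$ with any rational polynomial in the coordinates of $w$. The equations are
\begin{align*}
\dot\zeta&=-(1+s)\zeta+\hat\zeta(3-\hat\zeta),\\
\dot w&=-(1+s)w+\vartheta(w)\,(2+\hat s+\mathrm i-\|w\|^2)\,w,\\
\dot u&=-(1+s)u+(1+\hat s)\hat u+g_-\textstyle\sum_{\mathbf j}a_{\mathbf j}(v)\,o_{\mathbf j},\\
\dot v&=-(1+s)v+(1+\hat s)\hat v+Kg_+\,(\hat u-\hat v),\\
\dot z&=-(1+s)z+5[z-1]_0^1+10\,g_-\,a_\dagger(v).
\end{align*}
They are of the form~\eqref{ode}, with $f$ independent of $s$. We take
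\[
h=3\vartheta(w)\|w\|^2-2-3[z-1]_0^1 .
\]
The point with $\zeta=2-s$ and all other coordinates zero is an equilibrium, at which $h=-2$. This gives the hypothesis of (iii).

\smallskip
\emph{The case $k\in S_0$.} Along every orbit, $\zeta\to2-s$. An invariant probability is therefore carried by the set where $\hat s=s$. On this set, $\dot w=(1+\mathrm i-\|w\|^2)w$ for $\|w\|\le2$, and $\|w\|$ decreases when it exceeds $1$. Moreover $v$ approaches the box and $z$ approaches $[0,\infty)$. The probability is thus carried by the forward invariant set where $\hat s=s$, $\|w\|\in\{0,1\}$, $v$ is in the box and $z\ge0$. It is enough to show that $h\le-2$ eventually along each orbit in this set.

This is clear if $w=0$. Otherwise we may assume that $w=\exp(\mathrm it)$. The half-line $\{z\ge2\}$ is forward invariant, and $h=-2$ there. Suppose, for a contradiction, that $z$ never reaches $2$.

During the first half of a period, $g_-=0$ and $\hat u$ is constant. Since the integral of $g_+$ is $2$, the difference $v-\hat u$ is divided by $\beta$, and its coordinates end at most $1/20$ in modulus. During the second half, $v$ is constant. If $a_\dagger(v)$ were $1$, then $z$ would end at a value at least
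\[
10\int_0^\pi\exp(-2t)\sin t\,dt>2 .
\]
So $v$ is within $1/4$ of a non-halting digit vector $\mathbf j$. Consequently, during the first half of every period, $u$ is constant and within $1/3$ of such a vector.

During the second half, $\dot u=g_-o_{\mathbf j}$ as long as $u$ is in the box. If a coordinate reached the boundary, the corresponding coordinate of $o_{\mathbf j}$ would point outwards there. It could not come back to the interior before the end of the next half-period, which contradicts the previous paragraph. So $u$ stays in the box. Since the integral of $g_-$ is $2$, it undergoes exactly the operations assigned to $\mathbf j$. The vectors $u(2\pi n)$ then form an infinite run, contrary to Lemma~\ref{machine}(a).

\smallskip
\emph{The case $k\in S_1$.} Let $n$ be the period of the run in Lemma~\ref{machine}(b). Take $\zeta=2-s$, $w=\exp(\mathrm it)$ and $z=0$. Let $u$ follow the run in the way just described, and let $v$ be the periodic solution of $\dot v=Kg_+(u-v)$. Both $u$ and $v$ stay in the interior of the box. During each second half-period, $v$ is within $1/10+1/20<1/5$ of the current digit vector. We thus have a periodic orbit, on which $h=1$.

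Near this orbit, $g_-a_\dagger=0$, the functions $a_{\mathbf j}$ are locally constant when $g_->0$, and $\arg w$ increases at unit speed. The map over the time $2\pi n$ on the section $\arg w=0$ is therefore smooth, and it is triangular in the coordinates $(\zeta,\|w\|,u,v,z)$. The diagonal entries of its derivative at the fixed point are $\exp(-2\pi n(2-s))$, $\exp(-4\pi n)$, the slopes of Lemma~\ref{machine}(b), $\beta^{-n}$ and $\exp(-2\pi n(1+s))$. All of them are in $(0,1)$, so the orbit is asymptotically stable.
\end{proof}

\begin{theo}[Undecidability in a fixed network]\label{undec}
Let $0<\eps<1$, and let $S_0$, $S_1$ be disjoint recursively enumerable sets of positive integers. There are a proportionally fair network in a finite environment, with rational data and capacities of the form~\eqref{base}, a rational $\lambda_*>0$ and a computable $\beta\ge60$, with the following property. If all the routes have the same arrival rate
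\[
\lambda\in1+\lambda_*\beta^{-k}\,[19/20,\,21/20],\qquad k\ge1,
\]
then $\rrsr\le\reff<1$; the network is stable if $k\in S_0$ and transient if $k\in S_1$.

For a suitable choice of $S_0$ and $S_1$, the set of $\lambda$ for which this network is stable has infinitely many connected components, and no algorithm decides whether a rational $\lambda$ belongs to it.
\end{theo}
\begin{proof}
The first part follows from Lemma~\ref{flow} and Theorem~\ref{real}, with $Q(x,x')=\nu(x')$ for $x\ne x'$. For the second part, let $S_i$ be the set of $k$ such that the $k$th Turing machine, on input $k$, outputs $i$. By the usual diagonal argument, no decidable set contains $S_0$ and is disjoint from $S_1$. A rational point of the $k$th interval can be computed from $k$, so a decision procedure for stability would produce such a set. Both $S_0$ and $S_1$ are infinite, hence stable and transient intervals alternate infinitely often.
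\end{proof}

\section{Appendix: Two fluid criteria}
We use the setting of Section~\ref{fluidsec}. The function $\phi_r^x$ is continuous at every $n$ with $n_r>0$; see the appendix of Kelly and Williams~\cite{KW}.

It is also locally Lipschitz in the open orthant. Let all the capacities lie in $[c_-,c_+]$, with $c_->0$. Let $y,y'$ be points of the simplex with coordinates at least $a>0$, and put $z=\phi^x(y)$, $z'=\phi^x(y')$. Applying~\eqref{opt} to $c_-$ times a unit vector gives $z'_r\ge ac_-$. Adding the inequalities~\eqref{opt} for $y$ and $y'$ gives
\[
\sum_r\frac{y_r(z_r-z_r')^2}{z_rz_r'}\le\sum_r\frac{(y_r-y_r')(z_r-z_r')}{z_r'},\qquad\text{hence}\qquad\|z-z'\|\le\frac{c_+^2}{a^2c_-}\|y-y'\| .
\]

\begin{lem}\label{stab}
If there is $T$ such that every fluid path with $|n(0)|=1$ reaches $0$ by time $T$, the network is stable.
\end{lem}
\begin{proof}
Fluid paths have a common Lipschitz constant and are preserved by shifts and scaling. A path started from norm $a$ therefore stays below $Ca$ until it reaches $0$. It follows that no path can leave $0$, so $n(T)=0$ whenever $|n(0)|=1$.

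Let $|N(0)|=m\to\infty$, and consider the processes $N(mt)/m$ and
\[
\Theta^x(t)=\frac1m\int_0^{mt}\mathbf 1_{\{X(s)=x\}}\,\phi^x(N(s))\,ds .
\]
The $\Theta^x$ are uniformly Lipschitz, the martingale part of $N(mt)/m$ tends to zero, and the rescaled time spent in $x$ tends to $\nu(x)t$. These processes are therefore tight. In any limit, $n(t)=n(0)+\lambda t-\sum_x\Theta^x(t)$, and $\dot\Theta^x\in\nu(x)\cC_x$ by convexity. The continuity of $\phi_r^x$ gives $\dot\Theta^x_r=\nu(x)\phi_r^x(n)$ when $n_r>0$. So every limit is a fluid path, and $|N(mT)|/m\to0$ in probability.

These variables are uniformly integrable, since $|N(mT)|-m$ is bounded above by the number of arrivals. Thus $\E|N(mT)|/m\to0$ along every sequence of initial states with $m\to\infty$. This property implies positive recurrence; see Dai~\cite[Theorem~3.1]{Dai} or Robert~\cite[Chapter~9]{Robert}.
\end{proof}

\begin{lem}\label{trans}
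Let $W$ be a non-empty compact subset of the open simplex, and $T>0$. Suppose that $\Phi_\tau(W)$ is defined and contained in $\{H>0\}$ for $0\le\tau\le T$, and that $\Phi_T(W)$ is contained in the interior of $W$ relative to the simplex. Then the network is transient.
\end{lem}
\begin{proof}
Let $|N(0)|=m$ and $N(0)/m\in W$. Let $n(t)$, $0\le t\le t^*$, be the solution of $\dot n=b(n)$ started from $N(0)$, where $t^*$ corresponds to $\tau=T$. By compactness, there are constants $0<a<1$ and $C$ with the following properties. First, $t^*\le Cm$, $|n(t)|\ge m$ and $|n(t^*)|\ge(1+2a)m$. Second, the maps $\phi^x$ have Lipschitz constant $C/m$ within distance $am$ of each $n(t)$. Third, every point within $am$ of $n(t^*)$ has its direction in $W$.

Put $O_x(t)=\int_0^t(\mathbf 1_{\{X(s)=x\}}-\nu(x))\,ds$, and let $\mathsf M$ be the martingale part of $N$. Then
\begin{multline*}
N(t)-n(t)=\mathsf M(t)-\int_0^t\bigl(\phi^{X(s)}(N(s))-\phi^{X(s)}(n(s))\bigr)\,ds\\-\sum_x\int_0^t\phi^x(n(s))\,dO_x(s).
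\end{multline*}
The total variation of $\phi^x(n(s))$ on $[0,t^*]$ is bounded by a constant. Integration by parts and Gronwall's lemma give
\[
|N(t)-n(t)|\le C'\sup_{s\le t^*}\Bigl(|\mathsf M(s)|+\sum_x|O_x(s)|\Bigr),
\]
up to and including the first time when the left-hand side exceeds $am$. By the Poisson equation, $O_x$ is a martingale plus a bounded term. Doob's inequality shows that the right-hand side has a second moment of order $m$.

With probability at least $1-C''/m$, the process therefore stays within $am$ of $n(t)$ up to time $t^*$. It then avoids $0$, and it ends with a direction in $W$ and a norm at least $(1+a)m$. We repeat the argument by the Markov property. The probability that some stage fails is at most $\sum_{j\ge0}C''/((1+a)^jm)$, which is less than $1$ for large $m$. Such initial states exist because $W$ has a non-empty interior. From them, the process avoids $\{0\}\times\cS$ forever with positive probability, so it is transient.
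\end{proof}

\end{document}
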